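# A SHORT PROOF OF THE OPTIMAL RAISING THRESHOLDS IN BACKGAMMON-LIKE STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ju et al. found the optimal state at which to raise the stake in a Brownian model of backgammon with finitely many proposals and general multipliers. We give a short proof of their theorem for all of their raising cubes, including the ordinary doubling cube. The proof is a single induction whose step compares a convex function with a chord; the principle of indifference is a consequence rather than an ingredient. The same method shows that their companion statement for reducing cubes is incorrect: the owner of such a cube should play it only at state $0$.

## CONTENTS

1. Introduction
2. Two-player games with a raising cube
3. Two-player games with a reducing cube
4. Concluding remarks; limitations and future work

## 1. INTRODUCTION

1.1. **Background on Backgammon.** A backgammon player who is ahead may use the doubling cube to offer the opponent a choice between resigning and continuing for twice the stake. The offer has a price, since an opponent who continues gains the sole right to make the next one. When is this price worth paying?

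Keeler and Spencer [KS] answered this question in a continuous model with unlimited doubles, where one should double with an 80 percent chance of winning; see [BM] for an exposition. Ju, Leifer, Miller, Padmanabhan, Sun, Tichi, Tocher and Wallace [JLM+] limited the number of proposals and let the multipliers vary. We work with their rules.

1.2. **Stochastic game as a model of Backgammon.**

1.2.1. *The game.* Player A's *state* $X_t$ is a driftless Brownian motion, stopped on reaching $0$ or $1$, and Player B's state is $1-X_t$. The stake starts at $1$, and at most $k$ proposals may be made in total.

The *owner* of the $(x,y)$-cube may propose at any time, including at states $0$ and $1$. The opponent then either *folds*, which ends the game with a payment of $x$ times the stake to the proposer, or *accepts*, which multiplies the stake by $y$ and transfers ownership. If an endpoint has been reached and no further proposal is made, the player at state $0$ pays the stake to the other. At the *opening* the state is $1/2$ and either player may make the first proposal; simultaneous proposals may be resolved in any way.

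As in [JLM+], the cube is a *raising cube* if $0<x<y$ and $y>1$, and a *reducing cube* if $0<-x<y<1$. Its proposals are called *raises* or *reductions* accordingly.

1.2.2. *Expected payoff and optimal play.* Decisions may depend only on the past. A position is *worth* $v$ to a player if that player has a strategy guaranteeing an expected payoff of at least $v$, and the opponent has one holding it to at most $v$. Such strategies are *optimal*. All payoffs are bounded, since $k$ is finite.

We use two standard facts about Brownian motion [MP, Chapter 2]. By the strong Markov property, conditionally on the past, an accepted proposal starts a fresh game from the current state with one fewer proposal. By optional stopping for the bounded martingale $X$, if $X_0=p$ then $\mathbb{E}[X_\tau]=p$ for every stopping time $\tau$. With Jensen's inequality, this gives

$$\mathbb{E}[f(X_\tau)]\ \le\ f(p)\qquad\text{for continuous concave } f, \tag{1.1}$$

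with equality if $X_\tau$ lies in a fixed interval on which $f$ is affine.

1.3. **Main results.** In Section 2 we prove the following theorem. It contains Theorem 1.4 of [JLM+], together with the raising case of their principle of indifference (their Theorem 1.3).

**Theorem 1.1.** *Let $0<x<y$, $y>1$ and $k\ge1$, and put*

$$d_k=\frac{y(1+x)}{2y+xy-x}+\frac{x(1+x)(y-1)}{2(2y+xy-x)}\left(-\frac{y-x}{y(1+x)}\right)^k. \tag{1.2}$$

*With $k$ raises remaining, the following hold.*

1. *It is optimal for the owner to raise when their state first equals $d_k$. The states at which an immediate raise is optimal for the owner are exactly $\{d_k\}$ if $x<1$, and $[d_k,1]$ if $x\ge1$.*
2. *The opponent should accept if the proposer's state is below $d_k$, should fold if it is above $d_k$, and is indifferent at $d_k$.*
3. *Raising at $d_k$ is strictly better than never raising.*
4. *At the opening, it is also optimal for each player to raise on first reaching $d_k$.*

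The ordinary cube $(x,y)=(1,2)$ gives Theorem 1.2 of [JLM+]:

$$d_k=\frac45+\frac15\left(-\frac14\right)^k.$$

For reducing cubes, Theorem 1.5 of [JLM+] asserts that the optimal state is given by a formula similar to (1.2), whose values are strictly positive. That assertion is false, and in Section 3 we prove the following replacement.

**Theorem 1.2.** *Let $0<-x<y<1$ and $k\ge1$. With $k$ reductions remaining, the game is worth $-y+(1+y)p$ to an owner at state $p$. It is optimal for the owner to reduce at state $0$, and reducing at any positive state is strictly worse.*

1.4. **Relation to earlier work.** The only earlier proof of (1.2) that we know is that of [JLM+], which has four stages. It argues for a principle of indifference, extending [KS]; solves the case $k=1$; derives and solves a recurrence using hitting probabilities; and compares raising with never raising by maximizing $d_k$ over $k$ and factoring $(1+x)/2-d_2$.

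We keep their recurrence, and two observations replace the other three stages. First, the recurrence can be started at $d_0=(1+x)/2$, extending their choice $d_0=1$ for the ordinary cube. The base case becomes the game with no cube, and the comparison with never raising becomes the immediate inequality $d_k<d_0$. Second, the worth of an accepted raise is a convex function of the state, so evaluating it at two points settles both players' decisions at every state.

The underlying tools are classical. Solving a stopping problem with a concave majorant is the method of [DY]; see [EV] for stopping games. Piecewise linear payoff functions for the ordinary cube with unlimited doubles are familiar from Janowski's live cube model [Jan], as described by Higgins [Hig], who also writes the worth of a double as the minimum over the two replies.

## 2. TWO-PLAYER GAMES WITH A RAISING CUBE

2.1. **The thresholds.** Put

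$$r=\frac{y-x}{y(1+x)}\in(0,1),\qquad d_0=\frac{1+x}{2},\qquad d_k=1-rd_{k-1}.$$

Then $d_k=\frac1{1+r}+\left(d_0-\frac1{1+r}\right)(-r)^k$, which is (1.2). We have $d_1=(1+x/y)/2<d_0$. Successive differences are multiplied by $-r$, so every later term lies strictly between its two predecessors. Thus all terms are positive, and

$$d_1\ \le\ d_k\ <\ \min(d_0,1)\qquad(k\ge1). \tag{2.1}$$

Let $V_0(p)=2p-1$. For $k\ge1$, let $V_k$ be the function on $[0,1]$ whose graph is the broken line with vertices

$$(0,-1),\qquad(d_k,\,x),\qquad(1,\,\max(1,x)).$$

Since $d_k<d_0$, the middle vertex lies strictly above the graph of $V_0$. Hence $V_k\ge V_0$. Moreover $V_k$ is concave: if $x<1$ its two outer vertices lie on the graph of $V_0$, and if $x\ge1$ it rises and then stays constant. For every $k\ge0$,

$$V_k(p)=-1+(1+x)\frac{p}{d_k}\qquad\text{for }0\le p\le\min(d_k,1). \tag{2.2}$$

2.2. **Games in which one player owns the cube.**

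*Proof of Theorem 1.1, parts (1)–(3).* We show by induction that, with $k$ raises remaining, the game is worth $V_k(p)$ to an owner at state $p$. For $k=0$ this is the equality case of (1.1).

Let $k\ge1$, and let Player A be the owner. By the induction hypothesis, an accepted raise at state $q$ is worth

$$h(q)=-yV_{k-1}(1-q)$$

to Player A. As Player B may instead fold, the raise is worth $g(q)=\min(x,h(q))$. The function $h$ is convex, and by $V_{k-1}(1)\ge1$ and (2.2),

$$h(0)\le-y<-1,\qquad h(d_k)=-yV_{k-1}(rd_{k-1})=y-yr(1+x)=x.$$

A convex function lies on or below a chord between the chord's endpoints, and on or above its extension beyond them. Therefore

$$h<V_k<x\ \text{ on }[0,d_k),\qquad h>x\ \text{ on }(d_k,1].$$

This proves (2). It also shows that $g\le V_k$, with equality exactly on the set named in (1).

Given any strategy of Player A, let $\tau$ be the time at which A first raises or the game ends without a raise. The position is then worth $g(X_\tau)$ or $V_0(X_\tau)$, and both are at most $V_k(X_\tau)$. By playing optimally from time $\tau$, Player B holds A to

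$$\mathbb{E}[V_k(X_\tau)]\le V_k(p).$$

Conversely, let Player A wait until the first time $\tau$ at which $X_\tau\in\{0,d_k,1\}$. Let A raise if $X_\tau=d_k$, or if $X_\tau=1$ and $x>1$, and play optimally afterward. The position at time $\tau$ is worth exactly $V_k(X_\tau)$. The state has stayed in one of the two intervals on which $V_k$ is affine, so A is guaranteed $\mathbb{E}[V_k(X_\tau)]=V_k(p)$.

This completes the induction and proves (1). At state $d_k$, never raising yields $2d_k-1<2d_0-1=x$, which is (3). $\square$

2.3. **The opening.** When both players have access to the cube, a straight line takes the place of $V_k$.

*Proof of Theorem 1.1, part (4).* Let $L(q)=c(2q-1)$, where $c=x/(2d_k-1)$. Then $L(d_k)=x$, and $1<c\le y$ by (2.1). Since $V_{k-1}\ge V_0$, we have $h(q)\le y(2q-1)\le L(q)$ for $q\le1/2$. Convexity extends the inequality $h\le L$ to $[1/2,d_k]$, while $x\le L$ on $[d_k,1]$. Thus $g\le L$ everywhere.

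Suppose Player B raises on first reaching $d_k$, and plays optimally after either player's first raise. The opening ends in one of three ways:

- A raises at some state $q$, which is worth $g(q)\le L(q)$ to A;
- B raises, which is worth $-x=L(1-d_k)$ to A;
- A wins without a raise, receiving $1<L(1)$.

By (1.1), A is held to $L(1/2)=0$. By symmetry the same strategy guarantees A at least $0$, so it is optimal for both players. $\square$

**Remark 2.1.** Never raising is also strictly worse at the opening, since the opponent can then act as the owner and secure $V_k(1/2)>0$. Part (4) does not assert uniqueness. When $k=1$ we have $h=L$, so against the strategy above an opening raise anywhere in $[1-d_1,d_1]$ does equally well.

## 3. TWO-PLAYER GAMES WITH A REDUCING CUBE

3.1. **The optimal reduction.** We now suppose that $0<-x<y<1$.

*Proof of Theorem 1.2.* Let $W_0=V_0$, and let $W_k(p)=-y+(1+y)p$ for $k\ge1$. Each $W_k$ is at least $V_0$, with equality at $1$. We show by induction that the game is worth $W_k$ to the owner, the case $k=0$ being as before.

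For $k\ge1$, a reduction at state $q$ is worth

$$\min\bigl(x,\,-yW_{k-1}(1-q)\bigr)\ \le\ y(2q-1)\ =\ W_k(q)-(1-y)q. \tag{3.1}$$

This worth is strictly less than $W_k(q)$ for $q>0$. At $q=0$ it equals $W_k(0)=-y$, because $x>-y$. Ending the game without a reduction pays $V_0\le W_k$, so by (1.1) the opponent can hold the owner to $W_k(p)$.

Conversely, by waiting for an endpoint and reducing only at $0$, the owner secures $W_k(0)$ at state $0$ and $W_k(1)$ at state $1$. Since $W_k$ is affine, this guarantees $W_k(p)$. $\square$

3.2. **Comparison with the earlier formula.** The thresholds in [JLM+, Theorem 1.5] are the solution of

$$e_0=\frac{1+x}{2},\qquad e_k=s(1-e_{k-1}),\qquad s=\frac{y+x}{y(1-x)}\in(0,1).$$

They all lie in $(0,1)$, so by Theorem 1.2 none is optimal for an owner.

For example, take $(x,y)=(-1/4,1/2)$ and $k=1$, so that $e_1=1/4$. An owner who reduces at state $1/4$ has expected payoff $-1/4$ under either reply. One who waits, and reduces only at $0$, is guaranteed

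$$\frac14\cdot1+\frac34\cdot\left(-\frac12\right)=-\frac18.$$

The recurrence for $e_k$ is derived in [JLM+, Lemma 3.4] under the hypothesis that both players reduce where the opponent is indifferent. What fails is the claim that such play is optimal, which is the reducing case of their Theorem 1.3. At the optimal state $0$, the opponent strictly prefers accepting, which earns $y$, to folding, which earns $-x$.

## 4. CONCLUDING REMARKS; LIMITATIONS AND FUTURE WORK

The two kinds of cube differ in the worth of a proposal at state $0$. For a raising cube it is below $-1$, so the owner's payoff function starts at $(0,-1)$ and first meets the worth of a raise at the point of indifference. For a reducing cube it is $-y>-1$, and the line from $(0,-y)$ to $(1,1)$ passes above the worth of every other reduction.

Our arguments have two limitations, each of which suggests further work.

- We assume that the number of proposals is finite. The thresholds (1.2) converge to $1/(1+r)$, but in the unlimited game the stakes are unbounded and expectations need additional care; see [KS] for the ordinary cube.
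- We use continuity of the state to stop exactly at $d_k$. A state with jumps can overshoot the threshold. Approximate thresholds for the ordinary cube in such a model are given in [Hig], and one could ask for their analogues for the $(x,y)$-cube.
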